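# A Short Proof of a Corrected Stall Duration Tail Bound for Multi-tier Caching in CDN-based Video Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Abbasi, Aggarwal and Ra bounded the stall duration tail probability (SDTP) of a video streaming system with an origin server, distributed cache servers and edge caches. Their analysis treats every stream as an M/G/1 queue and computes moment generating functions stage by stage. Two of their closed-form terms need correction, since the printed bound can be negative.

In this paper, we give a short, self-contained proof of the corrected theorem, in the same model and for every admissible value of its parameters. The proof carries one exponential tail bound through the recursions that define the system, and does not use the Pollaczek–Khinchine formula. It also gives a strictly smaller bound, in which two additive terms disappear and three queueing factors become 1. Finally, still assuming Poisson cache misses, we remove the M/G/1 assumption on the second hop from the origin at the cost of one explicit factor.

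## I. Introduction

A viewer of a streamed video suffers a stall whenever a segment arrives after it is due to be played. In a content distribution network (CDN), that segment may come from an edge cache, from a cache server, or from the origin through two queues in series. The main theorem of Al-Abbasi, Aggarwal and Ra [1, Theorem 1] bounds the probability that the total stall in such a system reaches a threshold $\sigma$. The bound is then used to optimize scheduling, bandwidth and cache placement.

The proof in [1] rests on four lemmas and five appendices. It starts from the Pollaczek–Khinchine formula, expands the two queues in series into a maximum over paths, and finds the moment generating function (MGF) of each path. It then solves a self-referential inequality for the MGF of the stall duration.

None of these MGFs is needed. For each random time $X$, it is enough to track the least constant $C$ for which $\Pr(X>s)\le Ce^{-hs}$ for all $s$. The system only adds independent times, takes maxima and takes positive parts, and each of these operations changes $C$ by a one-line rule.

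The contributions are the following.

- We prove the theorem of [1], with two terms corrected, in its own queueing model and under its own conditions on the parameter $h$. It follows from a smaller bound, which also holds at the values of $h$ where the Pollaczek–Khinchine transform has its pole (Theorem 1).
- We show that a correction is unavoidable, because the printed inequality is false (Proposition 1). The corrected inequality is the one that the argument of [1] gives once an omitted service time is restored and its finite sums are evaluated.
- The M/G/1 law used in [1] for the second hop is an assumption, and even the corrected bound can fail without it (Proposition 1). For Poisson misses, our argument covers the exact two-hop system with one extra factor (Theorem 2).

Section II discusses earlier work, Section III gives the model, Section IV states the results, and Section V concludes. The whole proof of the main theorem consists of Lemma 1 and Appendices A–C.

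## II. Related Work

The MGF analysis of stall duration was developed for erasure-coded storage in [2], and is presented again in the monograph [3]. It was applied to a CDN without edge caches in [4], and with edge caches in [1]. We know of no other proof of the theorem of [1]. From these papers we take the model, the expression of the stall as a maximum over segments, and the union bound over those segments.

The method is due to Kingman, who bounded the waiting-time tail of a single queue by a martingale [5] and later by induction on Lindley's recursion [6]. The first part of our Lemma 3 is his bound with his inductive proof. Passing exponential bounds through a network is the idea of the calculus of Yaron and Sidi [7]. Ciucu and Mehri [8] extend Kingman's approach to obtain sharp bounds for tandem queues, and theirs is the closest work to Theorem 2. Martingale bounds on playback interruptions appear in [9], [10].

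Berger et al. [11] analyze time-to-live caches through the transform of a stopped sum of inter-request times, and Lemma 2 uses the same device. Our contribution is to show that these elementary tools suffice for the multi-tier bound and improve it.

## III. System Model

### A. System Description

We use the model of [1], fix an edge router, and drop its index. File $f$ has $L_f$ segments of $\tau$ seconds each, and cache server $j$ stores the first $L_{j,f}$ of them.

A request that misses the edge cache is given a *route* $(j,\nu,\beta)$, which determines three first-come-first-served streams:

- Stream $e$, indexed by $(j,\nu)$, carries the stored segments from server $j$ to the edge.
- Stream $d$, indexed by $(j,\beta)$, carries the other segments from the origin to server $j$.
- Stream $\bar d$, also indexed by $(j,\beta)$, forwards those segments to the edge.

Segment service times are independent. On stream $k\in\{e,d,\bar d\}$ they are shifted exponential with rate $\alpha_k$ and shift $\eta_k\ge0$. Their MGF at $0<h<\alpha_k$ is
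$$M_k=\frac{\alpha_ke^{h\eta_k}}{\alpha_k-h}.$$

We study a fixed file $i$ and write $L=L_i$, $K=L_{j,i}$ and $n=L-K$. Dependence on the route is suppressed.

### B. Edge-cache Model

Requests for file $f$ are Poisson with rate $\lambda_f>0$. The file is evicted after $\omega_f\in[0,\infty)$ seconds without a request. Put $\lambda=\lambda_i$ and $\omega=\omega_i$.

Let $\Gamma_U$ be the stall duration of a miss for file $i$, including the random choice of its route. A hit shares the download of the preceding request. As in [1, Eq. (18)], the stall duration $\Gamma$ of a typical request therefore satisfies
$$\Gamma\overset{d}{=}\begin{cases}(\Gamma-t)^+,&t\le\omega,\\ \Gamma_U,&t>\omega,\end{cases}\tag{1}$$
where $t$ is exponential with rate $\lambda$ and independent of the other variables on the right.

### C. Queueing Model and Two-stage Probabilistic Scheduling

A miss for file $f$ takes route $(j,\nu,\beta)$ with probability $\pi_{f,j}\,p_{f,j,\nu}\,q_{f,j,\beta}$. We write $\langle\cdot\rangle$ for the average over routes with these weights for $f=i$. File $f$ brings $n_{f,k}$ segments to stream $k$ at rate $\mu_{f,k}$, where
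$$\begin{aligned}
n_{f,e}&=L_{j,f},&\mu_{f,e}&=\lambda_fe^{-\lambda_f\omega_f}\pi_{f,j}\,p_{f,j,\nu},\\
n_{f,d}=n_{f,\bar d}&=L_f-L_{j,f},&\mu_{f,d}=\mu_{f,\bar d}&=\lambda_fe^{-\lambda_f\omega_f}\pi_{f,j}\,q_{f,j,\beta}.
\end{aligned}$$
The arrival rate, the MGF of a request's total service time, and the load are
$$\Lambda_k=\sum_f\mu_{f,k},\qquad B_k=\sum_f\frac{\mu_{f,k}}{\Lambda_k}M_k^{n_{f,k}},\qquad \rho_k=\sum_f\mu_{f,k}n_{f,k}\Big(\eta_k+\frac1{\alpha_k}\Big).$$
Throughout, $\rho_k<1$, and steady state means the limit in distribution from an empty start.

Let $W_k$ be the time that a miss waits for stream $k$ to finish earlier requests. The analysis in [1] relies on two assumptions.

**(A1)** Misses arrive as independent Poisson processes. Hence $W_e$ and $W_d$ are steady-state M/G/1 waiting times with the parameters above.

**(A2)** $W_{\bar d}$ also has the steady-state M/G/1 waiting-time law, with the parameters of stream $\bar d$.

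The first is adopted in [1] as an approximation. The second is inferred there from the claim that the output of stream $d$ is Poisson [1, Lemma 2]. That claim fails for non-exponential service [12], so we regard (A2) as part of the model. Theorem 2 does without it.

### D. Download and Play Times

Measure time from the arrival of a miss, and let $Y_{k,1},Y_{k,2},\dots$ be its service times on stream $k$. Given the route, they are independent of $(W_e,W_d,W_{\bar d})$. The three waiting times may depend on each other arbitrarily. Segment $v$ reaches the edge at time $D_v$, where
$$\begin{aligned}
D_v&=W_e+Y_{e,1}+\dots+Y_{e,v},&&1\le v\le K,\\
E_g&=W_d+Y_{d,1}+\dots+Y_{d,g},&&1\le g\le n,\\
D_{K+g}&=\max(D_{K+g-1},E_g)+Y_{\bar d,g},&&1\le g\le n.
\end{aligned}\tag{2}$$
In the last line, $W_{\bar d}$ replaces $D_K$ when $g=1$. With start-up delay $d_s$, the play times and the stall duration are
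$$T_1=\max(d_s,D_1),\qquad T_v=\max(T_{v-1}+\tau,D_v),\qquad\Gamma_U=T_L-d_s-(L-1)\tau.\tag{3}$$

## IV. Stall Duration Tail Probability

### A. The Main Bound

Fix $h>0$ such that, on every route used by file $i$,
$$h<\alpha_k\quad\text{and}\quad\Lambda_k(B_k-1)\le h,\qquad k\in\{e,d,\bar d\}.\tag{4}$$
These conditions are imposed with strict inequality in [1, Appendix B], so that the MGFs used there exist.

For a real random variable $X$, define its *tail constant*
$$\|X\|=\sup_{s\in\mathbb R}e^{hs}\Pr(X>s).$$
Taking left limits shows that $\Pr(X\ge s)\le\|X\|e^{-hs}$ for every $s$.

**Lemma 1.** *The following rules hold.*

*(a) $\|X+Y\|\le\|X\|\,\mathbb E[e^{hY}]$ if $X$ and $Y$ are independent.*

*(b) $\|\max(X,Y)\|\le\|X\|+\|Y\|$.*

*(c) $\|X^+\|\le\max(1,\|X\|)$.*

*Proof.* For (a), average $\Pr(X>s-Y\mid Y)\le\|X\|e^{-hs}e^{hY}$. Rule (b) is the union bound. For (c), the tails of $X^+$ and $X$ agree for $s\ge0$, and $e^{hs}<1$ for $s<0$. ∎

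The next lemma says that the edge cache gives the download an independent head start $A$, which is the time since the last miss. As in [1], let
$$b=1-\frac{\lambda}{\lambda+h}\big(1-e^{-(\lambda+h)\omega}\big),\qquad\widetilde a=\frac{e^{-\lambda\omega}}{b}.$$

**Lemma 2.** *Under (1), $\Gamma\overset d=(\Gamma_U-A)^+$, where $A\ge0$ is independent of the route and the download times, and $\mathbb E[e^{-hA}]=\widetilde a$.*

*Proof.* See Appendix A. ∎

For the download times, let
$$H_g=\sum_{w=1}^gM_d^{\,w}M_{\bar d}^{\,g-w+1},\qquad\text{so that}\quad H_0=0,\quad H_g=M_{\bar d}\,(H_{g-1}+M_d^{\,g}).\tag{5}$$

**Lemma 3.** *Assume (A1), (A2) and (4), and condition on a route used by file $i$. Then $\|W_k\|\le1$ for each $k$, and*
$$\|D_v\|\le M_e^{\,v}\quad(1\le v\le K),\qquad\|D_{K+g}\|\le M_{\bar d}^{\,g}+H_g\quad(1\le g\le n).$$

*Proof.* See Appendix B. ∎

Weighting the bound for segment $v$ by $e^{-hv\tau}$ and adding gives three sums:
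$$S_e=\sum_{v=1}^Ke^{-hv\tau}M_e^{\,v},\qquad S_{\bar d}=\sum_{g=1}^ne^{-h(K+g)\tau}M_{\bar d}^{\,g},\qquad S_d=\sum_{g=1}^ne^{-h(K+g)\tau}H_g.$$

**Theorem 1.** *Assume (A1), (A2) and (4). For every $\sigma>0$,*
$$\Pr(\Gamma\ge\sigma)\le\widetilde a\,e^{-h(\sigma+d_s-\tau)}\big\langle S_e+S_{\bar d}+S_d\big\rangle.\tag{6}$$
*In particular, if the inequalities in (4) are strict, then the corrected form of [1, Theorem 1] holds for every $\sigma\ge0$:*
$$\Pr(\Gamma\ge\sigma)\le\overline c+\widetilde a\,e^{-h\sigma}+\overline a\,e^{hL\tau}\big\langle\delta^{(e)}+\delta^{(\bar d)}+\delta^{(d,\bar d)}\big\rangle.\tag{7}$$
*Here $\delta^{(e)}=P_eS_e$, $\delta^{(\bar d)}=P_{\bar d}S_{\bar d}$, $\delta^{(d,\bar d)}=P_dS_d$, and*
$$P_k=\frac{(1-\rho_k)h}{h-\Lambda_k(B_k-1)},\qquad\overline c=\frac{1-e^{-\lambda\omega}}{b}\,e^{-h\sigma},\qquad\overline a=\widetilde a\,e^{-h(\sigma+d_s+(L-1)\tau)}.$$

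*Proof.* See Appendix C. ∎

### B. Closed Forms and the Printed Statement

Let $x=M_ee^{-h\tau}$, $y=M_de^{-h\tau}$ and $z=M_{\bar d}e^{-h\tau}$. Write $G_m(u)=u+\dots+u^m$, which equals $u(u^m-1)/(u-1)$ for $u\ne1$. Since $H_g=e^{h(g+1)\tau}yz\,(y^g-z^g)/(y-z)$, we have
$$S_e=G_K(x),\qquad S_{\bar d}=e^{-hK\tau}G_n(z),\qquad S_d=e^{-h(K-1)\tau}\,yz\,\frac{G_n(y)-G_n(z)}{y-z}.$$
The last quotient is read as $G_n'(z)$ when $y=z$.

In comparing with [1], we first fix its evident misprints: $t_i$ for $h_i$, $\eta$ for $h\eta$, the sign of $\lambda\omega$ in the traffic weights, and the upper limit of the sum defining $E_g$. Then (7) agrees with the printed theorem except for two terms. With $R=y/z$, these are printed as
$$\delta^{(\bar d)}_{\rm pr}=P_{\bar d}\,z^{-n},\qquad\delta^{(d,\bar d)}_{\rm pr}=P_d\,\frac{z^{L+1}}{y^{K+1}}\cdot\frac{2R^n-R-n}{R-1}.\tag{8}$$

The difference has two sources. One is the summation over segments in [1, Appendix E]. The other is that [1, Lemma 5] has $M_d^{\,w-1}$ where (5) has $M_d^{\,w}$, and so omits one service time. The next proposition shows that neither form can be kept, and that (7) needs (A2). By the *exact tandem* we mean the system under (A1) in which stream $\bar d$ is fed by the actual output of stream $d$.

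**Proposition 1.** *Each of the following occurs for some parameters satisfying (4) strictly.*

*(i) With the terms (8), the right side of (7) is negative.*

*(ii) With $M_d^{\,w-1}$ in place of $M_d^{\,w}$ in the sum defining $H_g$, inequality (7) fails under (A1) and (A2).*

*(iii) Inequality (7) fails for the exact tandem.*

*Proof.* See Appendix D. ∎

### C. The Exact Tandem

The rules of Lemma 1 also give a valid bound without (A2).

**Theorem 2.** *Consider the exact tandem in steady state. Assume (A1) and (4), with strict inequality for $k=\bar d$. Then (6) holds for every $\sigma>0$ with $S_{\bar d}$ replaced on each route by $CS_{\bar d}$, where*
$$C=\max\left\{1,\ \frac{\sum_f\mu_{f,d}\,H_{n_{f,d}}}{h-\Lambda_{\bar d}(B_{\bar d}-1)}\right\}.$$

*Proof.* See Appendix E. ∎

## V. Conclusion

In the queueing model of [1], the corrected SDTP bound follows from three elementary rules for exponential tails and from viewing the edge cache as a head start. The argument gives a smaller bound, and it extends to the exact tandem with one extra factor. The Poisson approximation of the miss process is kept throughout, and removing it is left for future work.

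## Appendix A: Proof of Lemma 2

Let $t_1,t_2,\dots$ be independent copies of $t$, independent of the miss. Let $A$ be the sum of those that precede the first one exceeding $\omega$.

Substitute (1) into itself, using $t_1,\dots,t_N$ in turn. Since $((u-s)^+-s')^+=(u-s-s')^+$ for $s,s'\ge0$, this gives a variable with the law of $\Gamma$ that equals $(\Gamma_U-A)^+$ unless $t_1,\dots,t_N\le\omega$. That event has probability $(1-e^{-\lambda\omega})^N\to0$, so the two laws agree.

Finally, $\mathbb E[e^{-ht};\,t\le\omega]=1-b$. Summing over the number of terms in $A$ gives
$$\mathbb E[e^{-hA}]=\sum_{m\ge0}(1-b)^me^{-\lambda\omega}=\widetilde a.\qquad∎$$

## Appendix B: Proof of Lemma 3

Successive waiting times in the M/G/1 queue of stream $k$ satisfy $W'=(W+X-I)^+$. Here $W$, the request's service time $X$ and the inter-arrival time $I$ are independent. By (4),
$$\mathbb E[e^{h(X-I)}]=\frac{B_k\Lambda_k}{\Lambda_k+h}\le1.$$
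Rules (a) and (c) therefore show that $\|W\|\le1$ implies $\|W'\|\le1$. An empty queue has $\|0\|=1$, so $\Pr(W>s)\le e^{-hs}$ for every request and every $s$. This inequality passes to the limit in distribution, which gives $\|W_k\|\le1$.

Now apply the rules to (2). Rule (a) gives $\|D_v\|\le M_e^{\,v}$ for $v\le K$, and $\|E_g\|\le M_d^{\,g}$. Rules (a) and (b) give
$$\|D_{K+g}\|\le M_{\bar d}\big(\|D_{K+g-1}\|+M_d^{\,g}\big),$$
with $W_{\bar d}$ in place of $D_K$ when $g=1$. By (5) and induction on $g$,
$$\|D_{K+g}\|\le\|W_{\bar d}\|\,M_{\bar d}^{\,g}+H_g.\tag{9}$$
Since $\|W_{\bar d}\|\le1$, the lemma follows. ∎

## Appendix C: Proof of Theorem 1

By (3), the sequence $T_v-d_s-(v-1)\tau$ is a running maximum, so
$$\Gamma_U=\max_{1\le v\le L}\big(D_v-d_s-(v-1)\tau\big)^+.$$
Let $\sigma>0$. Lemma 2, the union bound and rule (a) give
$$\begin{aligned}
\Pr(\Gamma\ge\sigma)&\le\Big\langle\sum_{v=1}^L\Pr\big(D_v-A\ge\sigma+d_s+(v-1)\tau\big)\Big\rangle\\
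&\le\widetilde a\,e^{-h(\sigma+d_s-\tau)}\Big\langle\sum_{v=1}^Le^{-hv\tau}\|D_v\|\Big\rangle,
\end{aligned}\tag{10}$$
where the quantities inside $\langle\cdot\rangle$ are conditional on the route. Inserting Lemma 3 gives (6).

For (7), note that $\overline a\,e^{hL\tau}=\widetilde a\,e^{-h(\sigma+d_s-\tau)}$. Also, $e^u-1\ge u$ gives $\Lambda_k(B_k-1)\ge h\rho_k$, so $P_k\ge1$. Hence the right side of (7) strictly exceeds that of (6). At $\sigma=0$ it is at least $\overline c+\widetilde a=1/b\ge1$, so (7) holds there too. ∎

## Appendix D: Proof of Proposition 1

Each example has one route, no stored segments, $d_s=0$ and all $\omega_f=0$. Thus the misses are exactly Poisson, $\widetilde a=1$ and $\overline c=0$. Arrival rates are taken small enough that $\Lambda_k(B_k-1)\le h/2$, which gives $1\le P_k\le2$.

*(i)* Take one file with $L=2$ and $\alpha_d=\alpha_{\bar d}$, and let $\eta_d\downarrow\eta_{\bar d}$. Then $R\downarrow1$, so $(2R^2-R-2)/(R-1)\to-\infty$. Its coefficient stays bounded away from zero, and the other terms stay bounded.

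*(ii)* Take one file with $L=1$, and let $\sigma=\eta_d$. Then $\Gamma\ge Y_{d,1}\ge\sigma$ almost surely. The altered bound is at most $(1+4M_{\bar d})e^{-h\eta_d}$, which is less than 1 for large $\eta_d$.

*(iii)* Give every stream rate 1 and a common shift $\eta$. Take $h=1/2$, so that $M_k=M=2e^{\eta/2}$. File 1 has one segment, file 2 has $N$ segments, and each has arrival rate $\lambda=M^{-N}/8$. Suppose that (7) holds for file 1 for every $N$. Then
$$\Pr(\Gamma\ge\sigma)\le(1+2M+2M^2)\,e^{-\sigma/2}.$$

Let $Y_u$ and $Z_u$ be the service times on $d$ and $\bar d$ of the latest earlier request for file 2, and put
$$V_w=Y_1+\dots+Y_w+Z_w+\dots+Z_N,\qquad V=\max_{1\le w\le N}V_w.$$
That request takes at least $V$ seconds to complete. With probability $1-e^{-\lambda}\ge\lambda/2$, independently of $V$, it arrived at most one second earlier, and then $\Gamma\ge V-1$. Hence $\Pr(V\ge s)\le cM^Ne^{-s/2}$ for $s>1$, with $c$ independent of $N$. Covering an interval $J\subset(1,\infty)$ of length $O(\sqrt N)$ by unit intervals gives
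$$\mathbb E[e^{V/2};\,V\in J]=O(\sqrt N\,M^N).\tag{11}$$

Let $Q_w$ be the probability measure with density $e^{V_w/2}/M^{N+1}$. Under $Q_w$ the service times remain independent. The exponential parts of those in $V_w$ have mean 2, and the other exponential parts have mean 1.

Therefore $(V_{w+u}-V_w)_{u\ge1}$ and $(V_{w-u}-V_w)_{u\ge1}$ are independent finite random walks. Their common step law does not depend on $N$ or $w$, has mean $-1$, and is unbounded below. By the strong law of large numbers, an infinite walk with these steps has a finite supremum, so it stays strictly negative with some probability $\theta>0$. Thus $V_w$ is the unique maximum with $Q_w$-probability at least $\theta^2$.

Under $Q_w$, the variable $V_w$ has mean $(\eta+2)(N+1)$ and variance $4(N+1)$. Let $J$ be centered at this mean with half-width $3\sqrt{N+1}/\theta$. Chebyshev's inequality gives $Q_w(V_w\notin J)\le\theta^2/2$. Summing over the $N$ disjoint events that $V_w$ is the unique maximum, we obtain
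$$\mathbb E[e^{V/2};\,V\in J]\ge NM^{N+1}\theta^2/2.$$
This contradicts (11) for large $N$. ∎

## Appendix E: Proof of Theorem 2

Write $\Lambda=\Lambda_d=\Lambda_{\bar d}$ and start the tandem empty. Every miss has $\|W_d\|\le1$ by Appendix B. The derivation of (9) did not use (A2), so (9) applies to every miss.

We show by induction that every miss has $\|W_{\bar d}\|\le C$. This holds for the first miss, since $C\ge1$. Suppose it holds for a given miss. Let $F$ be the download time of its last segment from the origin, or $F=W_{\bar d}$ if it needs no such segment.

The miss is for file $f$ with probability $\mu_{f,d}/\Lambda$, independently of its waiting times. Averaging the tail bound (9) over $f$ and using the definition of $C$ gives
$$\|F\|\le CB_{\bar d}+\frac1\Lambda\sum_f\mu_{f,d}H_{n_{f,d}}\le C\,\frac{\Lambda+h}{\Lambda}.$$
The next miss arrives after an independent exponential time $I$ with $\mathbb E[e^{-hI}]=\Lambda/(\Lambda+h)$, and finds $W_{\bar d}'=(F-I)^+$. Rules (a) and (c) give $\|W_{\bar d}'\|\le C$, which completes the induction.

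The bound passes to the steady state as in Appendix B. Inserting (9) with $\|W_{\bar d}\|\le C$, and $\|D_v\|\le M_e^{\,v}$ for $v\le K$, into (10) proves the theorem. ∎
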